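# From Optimal Gain to Endless Cycling: When Does Optimal-Q-learning Converge?

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal-Q-learning is the gain matrix variant of Q-learning with the smallest asymptotic variance. Garcia and Serre introduced it as the ideal that Q(λ) and Average Q-learning approximate. Its gain comes from a linearization at $Q^*$, and it seems not to have been asked whether the algorithm reaches $Q^*$ at all. We study this question for a discount factor $\gamma$ and a semi-uniform exploration that is greedy with probability $\tau$. We first prove almost sure convergence, on every problem and from every initial value, when $\gamma\le 1/2$ or $\gamma<\tau$. We then show that the algorithm can cycle forever. It converges for all problems and all $\tau$ if and only if $\gamma\le1/2$, and no $\tau<1$ makes it safe for all $\gamma$. The critical discount factor satisfies $\gamma_c(\tau)\to1/2$ as $\tau\to0$ and $1-\gamma_c(\tau)\sim1-\tau$ as $\tau\to1$, so both sufficient conditions are asymptotically exact.

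## 1 Introduction

Q-learning [Watkins, 1989] converges under any exploration that keeps trying every action in every state [Tsitsiklis, 1994]. It can however be very slow. With stepsizes equal to inverse visit counts, it generally loses the $n^{-1/2}$ rate once $\gamma>1/2$ [Szepesvári, 1997; Devraj and Meyn, 2017].

The classical remedy is to multiply the update by a gain matrix [Benveniste *et al.*, 1990]. Garcia and Serre [2001] computed the best gain $\Gamma^*$ for Q-learning, named the resulting algorithm Optimal-Q-learning, and designed Average Q-learning by approximating it. That computation is local. Away from $Q^*$ the greedy policy is wrong, so both the Jacobian and the visit frequencies differ from those built into $\Gamma^*$.

The guarantees we know of do not cover this situation. Zap Q-learning [Devraj and Meyn, 2017] reaches the optimal variance under a fixed exploration policy, but it keeps re-estimating the gain at the current iterate. Meyn [2023] showed that nearly greedy exploration keeps linear Q-learning bounded, which is the closest antecedent of our condition $\gamma<\tau$. On the negative side, uneven update frequencies can defeat Monte Carlo control [Oliviers and Vinnicombe, 2026] and differential TD learning [Antrobius and Zhang, 2026].

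In this paper we ask whether a learner who is given the exact matrix $\Gamma^*$ finds $Q^*$. A change of variables turns Optimal-Q-learning into an asynchronous iteration of a nonnegative map (section 2). This yields global convergence when $\gamma\le1/2$ or $\gamma<\tau$ (section 3). We then show that semi-uniform exploration can be made to execute a prescribed cyclic order of updates (section 4). Two such orders show that each condition is sharp at one end of the range of $\tau$ (section 5).

Defeating an asynchronous iteration by its order of updates is an old idea [Chazan and Miranker, 1969; Williams and Baird, 1993]. Here no adversary is available, and the order must be produced by the algorithm's own greedy policy.

## 2 The Optimal-Q-learning algorithm

A *problem* is a finite Markov Decision Process with $n_S$ states, $n_A\ge2$ actions, transition probabilities $p(s'|s,a)$, bounded and possibly random rewards, and a discount factor $0<\gamma<1$. We assume that the optimal policy $\pi^*$ is unique, so that the Jacobian defining $\Gamma^*$ exists.

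At time $n$, a greedy action $a_n^*\in\operatorname{argmax}_aQ_n(s_n,a)$ is taken with probability $\tau\in(0,1)$. Each other action has probability $\varepsilon=(1-\tau)/(n_A-1)$. As in [Garcia and Serre, 2001], the chain $x_n=(s_n,a_n)$ obtained when the greedy policy is $\pi^*$ is assumed regular, with invariant distribution $\mu>0$.

Let $M=\operatorname{diag}(\mu)$, and let $\Pi$ be the stochastic matrix that sends $(s,a)$ to $(s',\pi^*(s'))$ with probability $p(s'|s,a)$. Optimal-Q-learning is

$$Q_{n+1}=Q_n+\frac{d_n}{n}\,\Gamma^*e_{x_n},\qquad \Gamma^*=(I-\gamma\Pi)^{-1}M^{-1},\tag{1}$$

where $e_x$ is a unit vector and $d_n=r_n+\gamma\max_aQ_n(s_{n+1},a)-Q_n(x_n)$.

For any $Q$, put

$$\Delta=Q-Q^*,\qquad y=(I-\gamma\Pi)\Delta,\qquad g(s)=\max_aQ(s,a)-Q(s,\pi^*(s)),$$

and define

$$H(y)(x)=\gamma\sum_{s'}p(s'|x)\,g(s')\ \ge\ 0 .$$

Since $\max_aQ(s,a)-V^*(s)=g(s)+\Delta(s,\pi^*(s))$, the mean temporal difference at $x$ is $H(y)(x)-y(x)$. Hence (1) becomes

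$$y_{n+1}(x)=y_n(x)+\alpha_n(x)\big(H(y_n)(x)-y_n(x)+\zeta_n\big),\qquad \alpha_n(x)=\frac{\mathbb 1_{x_n=x}}{n\,\mu(x)},\tag{2}$$

where $\zeta_n$ is a martingale difference bounded by a constant times $1+\|y_n\|$. All norms are maximum norms, and $y^+,y^-$ denote positive and negative parts.

Thus only one component of $y$ moves at a time, and its target is never negative.

## 3 Convergence

**Proposition 1**

*If $\gamma\le1/2$ or $\gamma<\tau$, then $Q_n\to Q^*$ almost surely, for every problem and every initial value.*

The simulations of Garcia and Serre use $\tau>\gamma$, and are therefore covered. In their paper this inequality arises for another reason: it makes the trace parameter $\lambda=1/\tau$ admissible.

In the proof, $c$ and $C$ are positive constants that may depend on the trajectory, and $R_n=1+\max_{k\le n}\|y_k\|$.

### 3.1 A one-sided estimate

Let $\xi_k$ be any martingale difference such that $\xi_k/R_k$ is uniformly bounded. The series $\sum_k\xi_k/(k^{2/3}R_k)$ converges almost surely. Summing by parts, first against $k^{-1/3}$ and then against the nondecreasing $R_k$, gives

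$$\Big|\sum_{k=n}^{m}\frac{\xi_k}{k}\Big|\le Cn^{-1/3}R_m\qquad(n\le m).\tag{3}$$

Fix $x$ and let $\Phi_{k,m}=\prod_{j=k}^{m-1}(1-\alpha_j(x))$. Take $n$ large enough that $\alpha_j(x)\le1/2$ for $j\ge n$. Unrolling (2), and summing the noise by parts once more, we obtain

$$y_m(x)=\Phi_{n,m}\,y_n(x)+\sum_{k=n}^{m-1}\Phi_{k+1,m}\,\alpha_k(x)H(y_k)(x)+O(n^{-1/3}R_m).\tag{4}$$

The weights of the values $H(y_k)(x)$ add up to $1-\Phi_{n,m}$.

In each block of $n_S$ steps, $x$ is visited with conditional probability bounded away from zero. Centre the indicator of a visit in block $j$ and divide it by $j$. The resulting martingale converges, so $\sum_{k=n}^{m-1}\alpha_k(x)\ge c\log(m/n)-C$, and $\Phi_{n,m}\le C(n/m)^c$. Taking $n=\lceil\sqrt m\rceil$ in (4) and using $H\ge0$, we get, for some $b\in(0,1/3)$,

$$\|y_m^-\|\le Cm^{-b}R_m.\tag{5}$$

### 3.2 The case $\gamma\le1/2$

Let $\sigma>0$ be the least value of $V^*(s)-Q^*(s,a)$ over $a\ne\pi^*(s)$. From $\Delta=\sum_k(\gamma\Pi)^ky$ we have

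$$\max\Delta-\min\Delta\le\frac{\|y^+\|+\|y^-\|}{1-\gamma}.$$

Also $g\le(\max\Delta-\min\Delta-\sigma)^+$. As $\gamma/(1-\gamma)\le1$,

$$H(y)\le\big(\|y^+\|+\|y^-\|-\gamma\sigma\big)^+.\tag{6}$$

For $n\le m\le2n$ we have $\Phi_{n,m}\ge c$. Then (4), (5) and (6) give

$$R_{2n}\le cR_n+(1-c)R_{2n}+Cn^{-b}R_{2n},$$

that is, $(1-C'n^{-b})R_{2n}\le R_n$. Iterating along the powers of 2 shows that $R_n$ is bounded, so $y_n^-\to0$ by (5).

Let $\bar y=\limsup\|y_n^+\|$. Letting $m$ and then $n$ tend to infinity in (4) gives $\bar y\le(\bar y-\gamma\sigma)^+$. Hence $\bar y=0$.

### 3.3 The case $\gamma<\tau$

Here we use the exact identity $\mu\cdot y_{n+1}-\mu\cdot y_n=d_n/n$. Let $v_n(s)=\max_aQ_n(s,a)-V^*(s)$, and let $p_n(a)$ be the probability of action $a$ at time $n$. The temporal difference of $Q^*$ is a martingale difference, so

$$d_n=-\psi_n+\gamma\big(v_n(s_{n+1})-v_n(s_n)\big)+\xi_n,\qquad \psi_n=\sum_ap_n(a)\Delta_n(s_n,a)-\gamma v_n(s_n),$$

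with $\xi_n$ as in (3). We have $\|v_k/k-v_{k+1}/(k+1)\|\le CR_{k+1}/k^2$. The middle terms, divided by $k$ and summed over $n\le k<m$, therefore telescope to $O(R_m/n)$.

Next, $v_n(s_n)\le\Delta_n(s_n,a_n^*)$ and $\Delta_n\ge y_n^+-\|y_n^-\|/(1-\gamma)$. It follows that

$$\psi_n\ \ge\ \sum_a\big(p_n(a)-\gamma\mathbb 1_{a=a_n^*}\big)\Delta_n(s_n,a)\ \ge\ c\,y_n^+(x_n)-C\|y_n^-\|,$$

because every coefficient is at least $\min(\varepsilon,\tau-\gamma)>0$. With (3) and (5), this yields

$$\mu\cdot y_m+c\sum_{k=n}^{m-1}\frac{y_k^+(x_k)}{k}\ \le\ \mu\cdot y_n+Cn^{-b}R_m.\tag{7}$$

Now $(\min\mu)\|y_m\|\le\mu\cdot y_m+2\|y_m^-\|$. For a fixed large $n$, (5) and (7) thus give $\|y_m\|\le C+R_m/2$ for all $m\ge n$. So $R_m$ is bounded and $y_m^-\to0$.

For each $x$, (7) now gives $\sum_k\alpha_k(x)y_k^+(x)<\infty$. Since $\sum_k\alpha_k(x)=\infty$, we have $\liminf y_k^+(x)=0$. The increments of $y_k(x)$ are $O(\alpha_k(x))$, so each late upcrossing of an interval $[t,2t]$, $t>0$, adds at least $ct^2$ to the convergent series. There are finitely many such upcrossings, and $y_k^+(x)\to0$. This proves Proposition 1. $\square$

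## 4 Programming the exploration

On the time scale $\log n$, the mean of (2) is $\dot y=\Lambda(H(y)-y)$. The diagonal entry $\Lambda(x)$ is the current frequency of $x$ divided by $\mu(x)$. We show how the greedy policy can be made to switch $\Lambda$ in a prescribed way.

### 4.1 Cyclic programs

Let $h$ be a Lipschitz map of $\mathbb R^d$. Some coordinates of $z\in\mathbb R^d$ are called *registers*. Each has a low level $\delta>0$ and a high level in $(5\delta,1]$.

We are given *steps* $i=1,\dots,I$, indexed cyclically, with $I\ge4$. Step $i$ moves one register from one of its levels to the other. Its *progress* $\phi_i$ is the affine function of that register equal to 0 at the first level and to 1 at the second. The step has a compact convex set $\mathcal L_i$ of nonnegative diagonal matrices. It is executed by following

$$\dot z=\Lambda(t)\,(h(z)-z),\qquad\Lambda(t)\in\mathcal L_i,$$

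and stopping at any instant when the register is within $\delta/2$ of its destination.

A *run* executes steps $1,\dots,I$ from a point of a nonempty bounded open set $O$. These data form a *program* if the following conditions hold for all runs.

- **(P1)** The end points lie in a fixed compact subset of $O$.
- **(P2)** During step $i$, $\dot\phi_i\ge v$ for a fixed $v>0$, and $\dot\phi_{i-1}\ge0$.
- **(P3)** Rescale the registers so that their levels are 0 and 1. During step $i$ their vector is within $1/8$ of the $i$-th edge of a simple cycle of the unit cube, the edge along which $\phi_i$ goes from 0 to 1. On each edge some register stays equal to 1.

We replace the sequence of steps by a rule that depends on $z$ alone. Let $B_i$ be the box of radius $1/4$ around edge $i$, and for a small $\theta>0$ let

$$f_i=\phi_i+\theta\phi_{i+1}-1 .$$

The rule selects step $i$ when the rescaled registers lie in $B_i$ and $f_{i-1}>0\ge f_i$. It returns *default* unless exactly one step qualifies.

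The rule reads the signs of finitely many affine *tests*: the $f_i$ and the faces of the boxes. For small $\theta$, no test vanishes at $z=0$, and the rule returns default there.

Given a tolerance $\eta_0$, call a step *selectable* at $z$ if the rule selects it for some choice of signs of the tests with $|f(z)|\le\eta_0$. Let $\mathcal L(z)$ be the convex hull of the sets $\mathcal L_i$ of the selectable steps.

**Proposition 2**

*For every program, every $r>0$ and every small enough $\theta$, there are a compact set $W$ with nonempty interior, a bounded open set $G\supset W$, and $T,\eta_0>0$ with the following properties.*

*(a) In $G$, the rescaled registers are within $1/5$ of the cycle, and default cannot occur with tolerance $\eta_0$. Step $i$ is selectable only within distance $r/2$ of the points met in step $i$ of the runs.*

*(b) Let a continuous path start in $W$ and satisfy, on $[0,T]$ and until it leaves $G$,*

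$$z(t)=z(0)+\int_0^t\Lambda(u)\big(h(z(u))-z(u)\big)\,du+e(t),\qquad\Lambda(u)\in\mathcal L(z(u)),\quad\|e(t)\|\le\eta_0.\tag{8}$$

*Then it goes once around the cycle inside $G$, and returns to $W$ by time $T$.*

**Proof:** By (P2) and (P3), runs have bounded duration, and hence bounded range and speed. Take $\theta\le\delta$ so small that $\dot f_i\ge v/2$ during step $i$. At $f_i=0$ we have $|\phi_i-1|\le\theta/8$, which is a permitted stopping point. During step $i+1$, (P2) gives $\dot f_i\ge\theta v$.

Consider first exact solutions, with $\eta_0=0$. During step $i$, the boxes of non-adjacent edges are excluded, since disjoint edges of the cube are at distance 1. The signs of $f_{i-1}$ and $f_i$ exclude the two adjacent steps. At $f_i=0$ only steps $i$ and $i+1$ are selectable, and near that point both strictly increase $f_i$. So the solution passes at once to step $i+1$.

Let $F\subset O$ be the closure of the set of end points of runs in which each step $i$ stops at $f_i=0$. Let $W$ be a small closed neighbourhood of $F$. An exact solution from $W$ finishes step $I$, if necessary, without leaving $O$. It then performs a run and reaches $F$ before a fixed time $T$. The closure of the union of these trajectories is compact. Property (a) holds on a small neighbourhood $G$ of it, provided $W$ and $\eta_0$ are small.

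Suppose that (b) fails along a sequence $\eta_0\to0$. By the Arzelà–Ascoli theorem, a subsequence of the offending paths, stopped on leaving $G$, converges uniformly. We may assume that the matrices $\Lambda$ converge weakly. A step that is selectable at points tending to $z$, with tolerances tending to 0, is selectable at $z$ with tolerance 0. By convexity the limit is thus an exact solution. It stays in $G$ until it completes the cycle in the interior of $W$, a contradiction. $\square$

The last argument is the usual one for perturbed differential inclusions [Benaïm *et al.*, 2005].

### 4.2 From a program to a problem

Our problems have $n_A\ge3$ and $\varepsilon<\tau$, and three kinds of actions.

- Each state has an *optimal* action, with mean reward 0.
- Some states have one *rival* action, whose mean reward is minus a positive *gap*. The other states are *plain*.
- All remaining actions are *dummies*, with mean reward $-B$ for a large $B$.

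Thus $V^*=0$ and $\pi^*$ is unique. As long as no dummy is greedy, $g$ vanishes at plain states.

A non-dummy pair is *passive* if all its successors are plain, so that its target $H(y)(x)$ is 0. Otherwise it is *active*. A *corridor* is a line of plain states linked by their optimal actions.

A *core* is a set of such states, closed under all actions. It contains a plain state $o$ whose optimal action loops, and its dummies lead to $o$. It comes with entry distributions $q_1,\dots,q_I$ and a default entry distribution $q_0$. Let $N_0(x)>0$ be the mean number of visits to $x$ before reaching $o$, starting from $q_0$, when the greedy policy is $\pi^*$.

The core *implements* a program with radius $r$ and accuracy $\eta$ if the following holds within distance $r$ of the runs, when passive coordinates vanish and no dummy is greedy.

- **(C1)** The active coordinates of $y$ are those of $z$, and possibly *copies* of registers. A copy is a pair with the same successor distribution as its register. Let $\omega$ be the largest difference in value between a copy and its register. Then $H$ is within $\eta+2\omega$ of $h$. Each register is within $2\omega$ of a fixed linear combination of the values $\Delta(s,\pi^*(s))$ at plain states.
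- **(C2)** Start from $q_i$, with $z$ remaining within $r$ of the points met in step $i$. Let $N(x)$ be the mean number of visits to the active pair $x$ before reaching $o$. For a fixed $\kappa>0$, the ratios $N(x)/(\kappa N_0(x))$ are within $\eta$ of the entries of a matrix in $\mathcal L_i$, a copy being given the entry of its register.

We say that Optimal-Q-learning *cycles* on a problem if, from $Q_1=0$ and with positive probability, $Q_n$ stays bounded, does not converge, and has a suboptimal greedy policy for all large $n$.

**Proposition 3**

*For every program and $r>0$, there is $\eta>0$ such that any core implementing the program with radius $r$ and accuracy $\eta$ can be completed into a problem on which Optimal-Q-learning cycles.*

**Proof:** *Sensors.* Consider a test $f$, with its sign chosen so that $f(0)<0$. By (C1), after multiplication by a positive constant and up to the error due to $\omega$,

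$$f=\sum_{s\text{ plain}}c_s\Delta(s,\pi^*(s))-|f(0)|,\qquad\sum_s|c_s|\le1 .$$

A *sensor* for $f$ is a new state whose dummies loop. Its rival leads to a corridor of length $L$, whose last optimal action leads to $s$ with probability $c_s^+$. Its optimal action leads to a second such corridor, with probabilities $c_s^-$. The remaining probability goes to $o$. The gap is $\gamma^{L+1}|f(0)|$.

The rival's $Q$-value then exceeds that of the optimal action by $\gamma^{L+1}f$. So the corridor entered reports the sign of $f$ correctly with probability $\tau/(\tau+\varepsilon)>1/2$.

Arrange sensors in a binary tree that takes $J$ readings of every test. The dummies of each corridor lead to the next sensor. At the leaves they lead to $q_i$ or $q_0$, according to the rule applied to the majority readings. Redirect the dummies of $o$ to the root. The resulting chain is regular.

Take $J$ and then $L$ large. A wrong majority, or a passage through a whole corridor, becomes as unlikely as we wish. Hence (C2) holds with accuracy $2\eta$ for complete excursions from $o$, with a mixture of steps when several are selectable. All new pairs are passive or dummies, so $H$ is unchanged on the active pairs.

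*Tracking.* Let $y^\circ$ have $z$ in the interior of $W$, exact copies, and all other coordinates zero. Start close to $y^\circ$ at a large time $n_0$. We argue up to the first time at which $z$ leaves $G$, $\omega$ or a passive coordinate exceeds 1 in absolute value, or a dummy becomes greedy.

Until then $g$ is bounded independently of $B$. By Doob's inequality, the noise sums in (2) are uniformly small, with probability tending to 1 as $n_0\to\infty$. Unrolling (2) as in (4), passive coordinates stay arbitrarily small, and dummy coordinates stay bounded independently of $B$. So no dummy becomes greedy if $B$ was chosen large.

Let $n_j$ be the times of departure from $o$, and $\mu_0$ their stationary frequency under $\pi^*$. Then $\mu(x)=\mu_0N_0(x)$, where $N_0$ now refers to complete excursions. Excursion lengths $l_j$ have uniformly geometric conditional tails. Over excursion $j$, an active coordinate changes by

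$$\frac{\kappa}{\mu_0n_j}\cdot\frac{N(x)}{\kappa N_0(x)}\,\big(H(y_{n_j})-y_{n_j}\big)(x),$$

where $N(x)$ is the conditional mean number of visits, plus two errors. One is a martingale difference with variance $O(n_j^{-2})$, and the other is $O(l_j^2/n_j^2)$. Their partial sums, and the displacements within excursions, are uniformly small with probability tending to 1.

Give excursion $j$ the duration $\kappa/(\mu_0n_j)$ and interpolate. The total duration is infinite, since $n_j=O(j)$. On each interval of length $T$, while $\omega$ is small enough for the sensors to respect the tolerance $\eta_0$, the path $z$ satisfies (8) with error at most $C(\eta+\sup\omega)$. Here $C$ depends only on the program and on $G$ and $T$.

It remains to control $\omega$. A copy and its register have the same target. Their difference $\chi$ therefore satisfies $\chi(t)=\chi(0)-\int_0^t\Lambda(x)\chi\,du+O(\eta)$. In each turn of the cycle the register travels a fixed distance, so $\int\Lambda(x)\,du\ge c$. Thus $|\chi|$ grows by at most $C\eta$ during a turn, and ends it below $e^{-c}|\chi(0)|+C\eta$.

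For small $\eta$, induction on the turns gives $\omega\le C'\eta$, and Proposition 2 applies to every turn. So $z$ goes around forever. At all times some rescaled register exceeds $4/5$, and the rival is greedy at the sensors comparing it with $3/4$.

*Initial value.* Add independent noise, uniform on $[-B',B']$, to the rewards. This changes none of $Q^*$, $\Gamma^*$ and $H$. Fix a feasible state-action path that visits every pair, and extend it to time $n_0$. Along it, choose each noise value so that the visited coordinate of $y$ is set to $y^\circ(x)$.

The required values are bounded independently of $n_0$: once all pairs have been visited, they only cancel $d_n$. Take $B'$ larger than this bound, and then $n_0$ large. By continuity, $y_{n_0}$ is arbitrarily close to $y^\circ$ with positive probability. $\square$

## 5 Non-convergence

**Proposition 4**

*There is a problem on which Optimal-Q-learning cycles in each of the following cases:*

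1. *$\tau\in(0,1)$ is fixed, and $\gamma$ is close enough to 1;*
2. *$\nu\in(0,1)$ is fixed, $\tau$ is close enough to 1, and $\tau^\nu\le\gamma<1$;*
3. *$\gamma>1/2$ is fixed, and $\tau$ is small enough.*

Both programs below use three chains of registers, indexed by $j$ modulo 3. The gain matrix adds up the errors stored along a chain, and rival actions pass this sum to the next chain. Filling that chain from front to back stores the sum once in every register, which makes up for the discounting.

### 5.1 Large discount factors

Fix $\nu\in(0,1)$, arbitrarily in case 1. Let $\beta=4/K$ and $\ell=\beta^{1/\nu}$. Since $\nu<1$, we can choose $K>4$ so large that $e^{-\ell K}\ge0.95$.

The registers are $u^j_k$, $1\le k\le K$, with levels $\delta=1/(100K)$ and 1. Their targets are

$$h^j_k=\Big(\beta\sum_lu^{j-1}_l-\sum_{l>k}u^j_l-1\Big)^+ .$$

The set $O$ is given by $|u^0_k-1|<\delta$ and $|u^1_k|,|u^2_k|<2\delta$. For $j=1,2,3$, the program does the following.

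- It raises $u^j_1,\dots,u^j_K$ in this order. The register being raised has rate 1, and those of chain $j-1$ have rates in $[0,\ell]$.
- It lowers $u^{j-1}_K,\dots,u^{j-1}_1$ in this order. The register being lowered has rate 1, and the later ones in its chain have rates in $[0,1]$.

All other rates are zero.

During round $j$, chain $j-2$ is low, so the targets of chain $j-1$ are zero. While the registers of chain $j-1$ exceed $0.9$, the register being raised has a target above $2.5$, and its step lasts less than one unit of time. Over all $K$ steps, chain $j-1$ is thus multiplied by at least $e^{-\ell K}$, and does stay above $0.9$. Lowering proceeds at speed at least $\delta/2$.

No step undoes the preceding one. A run ends with chain 0 within $\delta/2$ of 1 and the other registers in $[0,3\delta/2]$. The $6K$ vertices visited are distinct, and one chain is always high. So (P1)–(P3) hold.

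The core has plain states $s^j_k$, whose optimal pairs are the registers. The optimal action of $s^j_k$ leads to a state $t^j_k$. There, the optimal action leads toward $s^j_{k+1}$, where $s^j_{K+1}=o$. A rival with gap 1 leads toward $s^{j-1}_1$. The registers are the only active pairs. Each is the value $\Delta(s,\pi^*(s))$ at $s^j_k$ minus a power of $\gamma$ times the value at $s^j_{k+1}$. A step enters the core at the state of its register.

**Case 1.** Take $n_A\ge3$ with $n_A>1/\tau$. Put a corridor of length $L_1$ after both non-dummy actions of $t^j_k$. Let the rival's corridor end at $s_1^{j-1}$ with probability $\beta$, and at $o$ otherwise. Let $q_0$ be uniform on the $s^j_k$.

For large $L_1$, a visit to a second register before $o$ is arbitrarily unlikely. This gives (C2) with $\kappa=3K$. Then $H\to h$ as $\gamma\to1$, which gives (C1).

**Case 2.** Take $n_A=3$. The optimal action of $t^j_k$ leads directly to $s^j_{k+1}$. The rival passes through a corridor whose length $L_1$ is the least integer with $\gamma^{L_1}\le\beta$. As $\tau\to1$ we have $H\to h$, uniformly over $\gamma\ge\tau^\nu$.

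Let $q_0$ be uniform on the three states $s^j_1$, so that $N_0\to1/3$ for every register. Outside the corridors, the trajectory follows the greedy actions with probability tending to 1.

In a lowering step, it runs down the rest of its chain. In a raising step, it takes the rival, and crosses the corridor with probability

$$\tau^{L_1}\le\gamma^{L_1/\nu}\le\ell .$$

It then runs down chain $j-1$. All these greedy choices hold with a fixed margin, so they persist within a small radius $r$. This gives (C2) with $\kappa=3$.

In both cases the accuracy is as good as we wish, and Proposition 3 applies.

### 5.2 Discount factors close to 1/2

To reach $1/2$, every transition along a chain must store an error, including those of the rivals. Choose $\beta$ with $1/2<\beta\le\min(\gamma,0.5001)$, and $K$ with $\sum_{k=0}^{K-2}\beta^k>2$. Put $c_0=(\beta+2\beta^2-1)/2>0$. The level $\delta$ will be small relative to these choices.

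The coordinates are registers $u^j_k$ and auxiliary values $w^j_k$, for $0\le k<K$. The high level of $u^j_k$ is 1 for $k\le K-2$, and $0.49$ for $k=K-1$. Let

$$U^j_k=\sum_{l=k}^{K-1}\beta^{l-k}u^j_l,\qquad g^j_k=\big(w^j_k+\beta U^{j-1}_0-U^j_k-5\delta\big)^+,$$

with $w^j_K=U^j_K=0$. The target of $(u^j_k,w^j_k)$ is $(\beta g^j_{k+1},\ \beta g^{j-1}_0)$.

Each step gives rate 1 to one cell $(u^j_k,w^j_k)$, and rate 0 to everything else. The cell's target does not depend on the cell itself, so the cell moves along a straight line.

Call a cell *full* if $u$ is within $\delta$ of its high level and $|w|<0.1$. Call it *armed* if $0<u<2\delta$ and $1<w<1.01$. For small $\delta$, a full chain has $2<U_0<2.001$, and an armed chain has $0\le U_k<5\delta$. Substitution gives three facts.

- **(F1)** Let chain $j-1$ be full. Then $\beta g^j_K\in[0.499,0.501]$. If $k<K$ and cells $k,\dots,K-1$ of chain $j$ are armed, then $\beta g^j_k\in[1+c_0,1.006]$.
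- **(F2)** Let chain $j-1$ be armed. Then $g^j_K=0$. If cells $k,\dots,K-1$ of chain $j$ are full, then $g^j_k=0$.
- **(F3)** If chain $j$ is full and $U_0^{j-1}<2.001$, then $g^j_0=0$.

In $O$, chain 0 is armed and the other two are full. For $j=0,1,2$, the program makes two passes, each in the order $k=0,\dots,K-1$.

- *It lowers the registers of chain $j+1$.* By (F2) the target of $u$ is 0, and by (F1) the target of $w$ is in $[1+c_0,1.006]$. When the step stops, a fraction at most $4\delta$ of the way remains. So $w\in[1+c_0/2,1.006]$, and the cell is armed.
- *It raises the registers of chain $j$.* By (F1) the target of $u$ exceeds the high level by a fixed margin, and by (F3) the target of $w$ is 0. When the step stops, a fraction at most $0.03$ of the way remains. So $w\in[0,0.04]$, and the cell is full.

Each round thus moves the armed chain forward by one. After three rounds, every cell lies in a fixed compact subset of its initial range, which is (P1). The margins above give (P2). As before, the vertices visited are distinct and one chain is always high, which gives (P3).

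The core has states $s^j_0,\dots,s^j_K$, each with a rival of gap $5\delta$, and plain states $m^j_0,\dots,m^j_{K-1}$. Their transitions are as follows.

| State | Optimal action | Rival |
|---|---|---|
| $s^j_k$, $k<K$ | $s^j_{k+1}$ | $s^{j-1}_0$ |
| $s^j_K$ | $o$ | $m^{j-1}_0$ |
| $m^j_k$ | $s^j_{k+1}$ | none |

Each listed transition occurs with probability $\beta/\gamma$. Otherwise the next state is $o$.

For $k<K$, the optimal and rival pairs of $s^j_k$ carry $u^j_k$ and $w^j_k$. The optimal pair of $m^j_k$ is a copy of $u^j_k$. With exact copies, $\Delta(s,\pi^*(s))=U^j_k$ at both $s^j_k$ and $m^j_k$. Hence $H=h$, and $u^j_k=U^j_k-\beta U^j_{k+1}$ can be read at plain states. Inexact copies change these quantities by at most $2\omega$. This is (C1).

Take $n_A=\lfloor1/\tau\rfloor+1$, so that $1<\tau/\varepsilon\le1/(1-\tau)$. A step enters uniformly at its two states $s^j_k$ and $m^j_k$, and $q_0$ is uniform on all $6K$ such states.

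As $\tau\to0$, the expected number of further core states visited before $o$ tends to 0. Also $\tau/\varepsilon\to1$, so the greedy choices inside the core cease to affect the ratios in (C2). This gives (C2) with $\kappa=3K$ and arbitrarily good accuracy. Proposition 3 completes the proof of Proposition 4. $\square$

### 5.3 The critical discount factor

Let $\gamma_c(\tau)$ be the infimum of the discount factors at which almost sure convergence to $Q^*$ fails on some problem. Propositions 1 and 4 give the following, on letting $\nu\to1$ in case 2.

**Proposition 5**

*Optimal-Q-learning converges almost surely for all problems and all $\tau$ if and only if $\gamma\le1/2$. Moreover, $\max(1/2,\tau)\le\gamma_c(\tau)<1$ for every $\tau$, and*

$$\lim_{\tau\to0}\gamma_c(\tau)=\frac12,\qquad\lim_{\tau\to1}\frac{1-\gamma_c(\tau)}{1-\tau}=1 .$$

Another constant gain cannot repair these examples without a loss of variance. Their reward noise makes the covariance $\Sigma$ of $d_ne_{x_n}$ at $Q^*$ nonsingular. For a gain $\Gamma$ such that $F_\Gamma=I/2-\Gamma\,\Gamma^{*-1}$ is stable, the asymptotic covariance $X$ solves $F_\Gamma X+XF_\Gamma^T+\Gamma\Sigma\Gamma^T=0$ [Benveniste *et al.*, 1990]. Substituting the optimal value $X=\Gamma^*\Sigma\Gamma^{*T}$ gives $(\Gamma-\Gamma^*)\Sigma(\Gamma-\Gamma^*)^T=0$, so $\Gamma=\Gamma^*$.

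## 6 Conclusions

We have shown that knowing the optimal gain exactly does not guarantee that Q-learning finds $Q^*$. The gain is safe for every semi-uniform exploration precisely when $\gamma\le1/2$, the range in which plain Q-learning least needs accelerating. For larger $\gamma$ it is safe when the exploration rate $1-\tau$ is below $1-\gamma$. This bound cannot be multiplied by any constant greater than 1 as $\gamma\to1$. These results give a reason, apart from ignorance of the model, to prefer gains that follow the current policy, as in Zap Q-learning.

Our counterexamples are large and built for the purpose, and they do not indicate how often cycling occurs in practice. We have also not determined $\gamma_c(\tau)$ at intermediate values of $\tau$.

Finally, Average Q-learning uses a rank-one approximation of the correction in $\Gamma^*$, for which the nonnegative map of section 2 is not available. Its global convergence is not settled by our argument.
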